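\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ox}{\overline{x}}
\newcommand{\Obj}{\mathrm{Obj}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Learning and Generalization in RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

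\begin{document}
\maketitle

\begin{abstract}
Panigrahi and Goyal proved that overparametrized recurrent neural networks (RNNs), trained by SGD, learn one-hidden-layer networks of the whole input sequence. Their proof is long and rests on the perturbation theory of two earlier papers. We give a short proof that assumes only textbook probability. One concentration lemma handles all the dependence caused by weight sharing, and a comparison of Taylor coefficients replaces the construction of good weights. We need no re-randomization, inversion of the hidden state, backward correlation estimate or Rademacher complexity. The proof also removes an additive error term from the original bound.
\end{abstract}

\section{Introduction}
An Elman recurrent neural network \cite{Elman} reads a sequence of $L$ tokens and updates a hidden state after each one, always with the same weights. This makes RNNs harder to analyze than feedforward networks (FFNs) in two ways. The random initial matrix is applied to vectors that depend on it. Moreover, its norm exceeds one, so step-by-step estimates lose a factor exponential in $L$.

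Wide FFNs are close to linear in their weights throughout training, and this yields guarantees for both optimization and generalization, e.g., \cite{NTK,ALL,Arora,CaoGu}. Allen-Zhu, Li and Song \cite{ALS} developed the corresponding perturbation theory for RNNs and proved that SGD makes the training loss small. Allen-Zhu and Li \cite{AL} then showed that RNNs learn sums of functions of single tokens. To cope with weight sharing, they resample a few rows of the weight matrix at a time, a method known as re-randomization.

Panigrahi and Goyal \cite{PG} extended this to functions of the entire sequence. They recover the sequence from the hidden state by a linear map, and use this map to construct weights that fit the target. Both steps need re-randomization, and many estimates are imported from \cite{ALS,AL}. Later, Wang, Shen, Hu and Cao \cite{Wang} treated a related classification problem through the infinite-width kernel of the RNN (see also \cite{Yang,RNTK}). Their approach is the closest to ours. It also relies on re-randomization, backward correlations and \cite{ALS}, and for a function of all the tokens its bound is exponential in $L$. Cayci and Eryilmaz \cite{CE} bound the training loss for diagonal recurrent matrices and smooth activations. Neither paper recovers the theorem of \cite{PG}, and we know of no other proof of it. We give a short, self-contained one. In words, we prove:

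\begin{center}
\fbox{\begin{minipage}{0.95\columnwidth}
With polynomially many neurons, samples and steps, SGD on an RNN comes within $\eps$ of the population loss of the best smooth one-hidden-layer network of the whole sequence.
\end{minipage}}
\end{center}

The network, algorithm, step size, concept class and failure probability are those of \cite{PG}. Section~\ref{sec:sketch} explains where the savings come from and credits the ideas we borrow.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$, use $[u,v]$ for concatenation, and let $e_d$ be the last standard basis vector of $\R^d$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_0$ the number of nonzero entries. The ReLU $\sigma(a)=\max\{a,0\}$ acts coordinatewise. A \emph{pattern} is a diagonal $0/1$ matrix, and $D(g)$ is the pattern with entries $\mathbb{I}[g_r\ge0]$. Constants in $O$, $\Omega$, $\Theta$ and $\poly$ are absolute.

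\begin{definition}[Function complexity \cite{ALL}]
For $\phi(a)=\sum_{k\ge1}c_ka^k$ and $C^*=10^4$, let
\[
\mathfrak C_\eps(\phi,R)=\sum_{k\ge1}\Big(1+\big(\tfrac{\log(1/\eps)}{k}\big)^{k/2}\Big)(C^*R)^k|c_k|,
\qquad
\mathfrak C_{\mathfrak s}(\phi,R)=C^*\sum_{k\ge1}(k+1)^{1.75}R^k|c_k|.
\]
The complexity of a set $\Phi$ of such functions is the supremum over its members, taken to be at least $1$.
\end{definition}

\section{Problem Formulation}
We use the set-up of \cite{PG}, with $L\ge3$. An example consists of a true sequence $\ox=[\ox^{(2)},\dots,\ox^{(L-1)}]$ of unit vectors in $\R^{d-1}$ and a label $y$. The training set $\cZ$ consists of $N$ independent examples from an unknown distribution $\cD$.

\begin{definition}[Normalized input sequence]
The normalized form $x$ of $\ox$ has $x^{(1)}=x^{(L)}=e_d$ and $x^{(\ell)}=[\eps_x\ox^{(\ell)},0]$ for $1<\ell<L$.
\end{definition}

\subsection{RNNs}
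The matrices $W\in\R^{m\times m}$, $A\in\R^{m\times d}$ and $B\in\R^{\dout\times m}$ have independent entries, with law $\mathcal N(0,2/m)$ in $W$ and $A$ and $\mathcal N(0,2/\dout)$ in $B$. Put $M=[W,A]$. Training adds a matrix $\theta=[W',A']$ to $M$. Starting from $h^{(0)}=0$, the RNN computes
\[
z^{(\ell)}=[h^{(\ell-1)},x^{(\ell)}],\qquad g^{(\ell)}=(M+\theta)z^{(\ell)},\qquad h^{(\ell)}=\sigma(g^{(\ell)})\qquad(\ell\in[L]),
\]
and outputs $f(x;\theta)=Bh^{(L)}$.

\subsection{Concept Class}
\begin{definition}[Concept class]
Given $\Phi$ and $p$, the class contains the maps $F=(F_1,\dots,F_{\dout})$ with
\[
F_s(\ox)=\sum_{r\in[p]}b_{r,s}\,\phi_{r,s}(\ip{w_{r,s}}{\ox}),\qquad \phi_{r,s}\in\Phi,\quad\|w_{r,s}\|=1,\quad|b_{r,s}|\le1.
\]
\end{definition}

\subsection{Objective Function and the Learning Algorithm}
The loss $G(\cdot,y)$ is convex and $1$-Lipschitz, with $|G(0,y)|\le1$. Fix $F^*$ in the class with $\E_{\cD}\,G(F^*(\ox),y)\le\OPT$, and let $\Obj(\ox,y;\theta)=G(\lambda f(x;\theta),y)$. SGD starts at $\theta_0=0$. At step $t$ it draws $(\ox_t,y_t)$ uniformly from $\cZ$ and sets
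\[
\theta_{t+1}=\theta_t-\eta\nabla_\theta\Obj(\ox_t,y_t;\theta_t).
\]
The gradient is computed by backpropagation, with $\sigma'(0)=1$ and a fixed choice of subgradients of $G$.

\subsection{RNNs learn the concept class}
Let $\rho=100L\dout\log m$. Throughout we assume that $m\ge\min\{d,\log N\}$. This is weaker than the condition $m\ge d\rho^2$, which \cite{PG} leaves out of its theorem statement but assumes in its proof (Appendix~E there, to bound $\|A\|$).

\begin{theorem}[Main]\label{thm:main}
There is an absolute constant $c$ with the following property. Let $0<\eps_x\le\rho^{-7}$, $0<\eps<1$ and $C\ge\mathfrak C_\eps(\Phi,\eps_x^{-1})$, and suppose that
\[
\lambda=\frac{\eps}{10L\rho},\qquad\eta=\Theta\Big(\frac1{\eps\rho^2m}\Big),\qquad T\ge\frac{p^2C^2\rho^7}{\eps^2},\qquad m\ge T^c,\qquad N\ge T^7.
\]
Then with probability $1-e^{-\Omega(\rho^2)}$ over the initialization and the training set,
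\[
\E_{\mathrm{sgd}}\Big[\frac1T\sum_{t=0}^{T-1}\E_{(\ox,y)\sim\cD}\,\Obj(\ox,y;\theta_t)\Big]\le\OPT+\eps.
\]
\end{theorem}

To obtain \cite[Theorem 3.1]{PG}, take $T=\Theta(p^2C^2\rho^7\eps^{-2})$. Since $\rho$ is logarithmic in $m$, the condition $m\ge T^c$ holds once $m\ge\poly(C,p,L,\dout,\eps^{-1})$. That theorem assumes $\eps^{-1}>p\cdot\poly(\rho)\cdot\mathfrak C_{\mathfrak s}(\Phi,O(\eps_x^{-1}))$, so that $\rho\le\eps^{-1}$ and $T^7\le\poly(C,p,\eps^{-1})$. Its conclusion is the weaker bound $\OPT+\eps+1/\poly(\rho)$.

\section{Proof Sketch}\label{sec:sketch}
This section states the intermediate results, and the appendix proves them in full. We write ``w.h.p.'' for probability $1-e^{-\Omega(\rho^2)}$; this survives a union bound over $m^{O(1)}$ events. We write $a\lesssim b$ for $a\le T^{O(1)}b$. Each of $L,\dout,\rho,p,C,\eps^{-1}$ is at most $T$. We choose $c$ last, so every error $\lesssim m^{-1/12}$ is at most $\eps/100$, and $\log m$ and $\rho$ exceed any constant we need.

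\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Weight sharing.} A forward pass applies $M$ to only $L$ vectors, and on their span $M$ is an ordinary tall Gaussian matrix. This conditioning argument is known \cite{Bolthausen,ALS,Yang}. We follow it with one application of the VC inequality, which controls all vectors of the span at once, much like the weight distribution condition of \cite{HV}. The result is Lemma~\ref{lem:query}.
\item \emph{Linearization.} We bound products of weight and activation matrices, splitting coordinates into blocks and counting sign changes as in \cite{ALS}. Lemma~\ref{lem:query} permits a union bound over all nearby activation patterns, after which stability is a short induction.
\item \emph{Expressive power.} One block of the gradient involves no backpropagation through time. Its kernel is explicit and dominates a multiple of every power of $\ip{\ox}{\ox'}$.
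\item \emph{Optimization and generalization.} Step 3 gives a regret bound directly, without constructing weights that fit $F^*$. Online-to-batch conversion finishes the proof.
\end{enumerate}

\subsection{Pseudo-network}
Let $D^{(\ell)}=D(g^{(\ell)})$ and $\Pi_{i\to j}=D^{(j)}(W+W')\cdots D^{(i+1)}(W+W')$, with $\Pi_{i\to i}=I$. The pseudo-network at $\theta$ is the linear map
\[
J(x;\theta):\ \theta'\mapsto\sum_{i=1}^LB\,\Pi_{i\to L}D^{(i)}\theta'z^{(i)},
\]
whose domain carries the Frobenius norm. In this notation an SGD step is
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta\lambda J(x_t;\theta_t)^\top\xi_t,
\end{equation}
where $\xi_t$ is a subgradient of $G(\cdot,y_t)$ at $\lambda f(x_t;\theta_t)$, so $\|\xi_t\|\le1$.

Let $\cB=\{\theta:\|\theta\|_F\le T/\sqrt m\}$ and $\omega=\rho^{-7}$. Call a sequence $x$, normalized or not, \emph{tame} if $x^{(1)}=x^{(L)}=e_d$ and if $\|x^{(\ell)}\|\le\omega$ and $\|Ax^{(\ell)}\|\le5\omega$ for $1<\ell<L$.

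\begin{lemma}[Linearization]\label{lem:lin}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item W.h.p., $\|J(x;\theta)\|=O(L\rho^{3/2}\sqrt m)$ for all tame $x$ and all $\theta\in\cB$, and every run of $T$ SGD steps on tame inputs stays in $\cB$.
\item Fix a normalized $x$. W.h.p.\ $x$ is tame, $\|f(x;0)\|\le\rho$, and for all $\theta\in\cB$,
\begin{gather*}
\|J(x;\theta)-J(x;0)\|\lesssim m^{1/3},\qquad
\|f(x;\theta)-f(x;0)-J(x;\theta)\theta\|\lesssim m^{-1/6},\\
1+\lambda\|f(x;\theta)\|\le T^2.
\end{gather*}
\end{enumerate}
\end{lemma}

\subsection{A kernel inside the pseudo-network}
In this subsection $\theta=0$ and inputs are normalized. Like \cite{PG}, we look at the last column of $\theta$. It enters only at steps $1$ and $L$, so the last column of $J(x;0)^\top\xi$ is $D^{(1)}\Pi_{1\to L}^\top B^\top\xi+D^{(L)}B^\top\xi$. The first term is the difficult one. But $D^{(1)}=D(Ae_d)$ does not depend on the input, so we can remove that term exactly by keeping only the neurons that are inactive at step $1$:
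\begin{equation}\label{eq:block}
\text{the last column of }(I-D^{(1)})\big(J(x;0)^\top\xi\big)\text{ is }S(x)B^\top\xi,\quad\text{where }S(x)=(I-D^{(1)})D^{(L)}.
\end{equation}

To describe the kernel of this block we use the arc-cosine function \cite{ChoSaul}
\[
\kappa(a)=\frac1\pi+\int_0^a\Big(\frac12+\frac{\arcsin b}{\pi}\Big)\,db .
\]
On $[-1,1]$ we have $0\le\kappa\le1$, $0\le\kappa'\le1$ and $\kappa(1)=1$, and hence $\kappa(a)\ge a$. The numbers $q_\ell=\sum_{i\le\ell}\|x^{(i)}\|^2\in[1,3]$ do not depend on the input. For two inputs $x,x'$, let $\Sigma_1=1$ and
\begin{equation}\label{eq:kernel}
\begin{aligned}
\Sigma_{\ell+1}&=q_\ell\,\kappa(\Sigma_\ell/q_\ell)+\ip{x^{(\ell+1)}}{x'^{(\ell+1)}},\\
K(x,x')&=\frac18-\frac1{2\pi}\arcsin\frac1{\sqrt{q_L}}+\frac1{4\pi}\arcsin\frac{\Sigma_L}{q_L}.
\end{aligned}
\end{equation}
The first line is the usual infinite-width recursion \cite{DFS,RNTK,Wang}, and $|\Sigma_\ell|\le q_\ell$ by induction.

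\begin{lemma}[Concentration of the kernel]\label{lem:conc}
For fixed normalized $x,x'$, w.h.p.
\[
\Big\|\frac{\dout}{2m}BS(x)S(x')B^\top-K(x,x')I\Big\|\lesssim m^{-1/6}.
\]
\end{lemma}

\begin{lemma}[The kernel captures the concept class]\label{lem:class}
For every $F$ in the class, every finite family of normalized inputs $x_t$, and all $\xi_t\in\R^{\dout}$,
\[
\Big|\sum_t\ip{\xi_t}{F(\ox_t)}\Big|\le pC\sqrt{\dout}\,\Big(\sum_{t,t'}K(x_t,x_{t'})\ip{\xi_t}{\xi_{t'}}\Big)^{1/2}.
\]
\end{lemma}

We prove Lemma~\ref{lem:class} by comparing Taylor coefficients, following \cite{Arora,Wang}. To avoid an exponential loss, we observe that the correlations $\Sigma_\ell/q_\ell$ stay near $1$, where $\kappa'$ is also near $1$. Every token therefore keeps at least half of its linear coefficient until step $L$. This observation takes the place of the inversion theorem of \cite{PG}.

\subsection{The rest of the proof}
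\begin{theorem}[Regret]\label{thm:regret}
Fix any examples $(\ox_t,y_t)_{0\le t<T}$ and run \eqref{eq:sgd} on them in order. W.h.p.\ over the initialization, $|\Obj(\ox_t,y_t;\theta_t)|\le T^2$ for every $t$, and
\[
\sum_t\Obj(\ox_t,y_t;\theta_t)\le\sum_tG(F^*(\ox_t),y_t)+\frac{\eps T}2.
\]
\end{theorem}

The standard identity for gradient descent contains the term $-\|\theta_T\|_F^2/(2\eta)$. As in the primal-dual view of online learning \cite{SS}, we use it to cancel the contribution of $F^*$, which \eqref{eq:block} and the last two lemmas bound by a multiple of $\|\theta_T\|_F$. Since $N$ is much larger than $T^2$, SGD rarely sees an example twice. Theorem~\ref{thm:main} then follows by online-to-batch conversion \cite{CCG}, used for wide networks in \cite{CaoGu,Wang}.

\section{On concept classes}
The target enters the proof only through Lemma~\ref{lem:class}, so Theorem~\ref{thm:main} holds for every $F^*$ that satisfies that inequality. In particular, by \eqref{eq:tensor} below, each coordinate of $F^*$ may be any series $\sum_{k\ge1}\ip{V_k}{\ox^{\otimes k}}$ whose coefficient tensors satisfy $\sum_k(C^*/\eps_x)^k\|V_k\|_F\le pC$. The tensors need not have low rank.

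\section{Limitations and Conclusions}
The theorem of \cite{PG} follows from a uniform law of large numbers in dimension $2L$ and the positivity of a power series. We have not optimized the polynomials, and the sample size $T^7$ in particular is crude. Like the original, our result needs small inputs and a very wide network, and it says nothing about sequences longer than those seen in training.

\appendix
\bigskip
\noindent Appendix~\ref{app:facts} lists the outside results that we use. Appendix~\ref{app:init} studies the RNN at initialization and proves Lemma~\ref{lem:conc}. Appendices~\ref{app:lin} and~\ref{app:class} prove Lemmas~\ref{lem:lin} and~\ref{lem:class}. Appendix~\ref{app:opt} proves Theorems~\ref{thm:regret} and~\ref{thm:main}.

\section{Further Preliminaries}\label{app:facts}

\begin{fact}[{\cite[Cor.~5.35, Lemmas 5.2--5.3, Prop.~5.16]{Ver}}]\label{fact:gauss}
\leavevmode
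\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item An $n\times k$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt k+a$ with probability at least $1-2e^{-a^2/2}$.
\item There is a set of at most $5^n$ unit vectors in $\R^n$ (a net) such that $\|P\|\le2\max_v\|Pv\|$ for every linear map $P$ on $\R^n$, the maximum being over the net.
\item For $0\le a\le\sqrt m$, a sum of at most $m$ independent terms, each a product of two possibly equal standard Gaussians, is within $a\sqrt m$ of its mean with probability at least $1-2e^{-\Omega(a^2)}$.
\end{enumerate}
\end{fact}

\begin{fact}[{VC inequality \cite[Thm.~12.5 and Ch.~13]{DGL}}]\label{fact:vc}
Draw $m$ i.i.d.\ points in $\R^k$. With probability at least $1-8(m+1)^{3(k+1)}e^{-m\delta^2/32}$, every intersection of at most three open or closed affine half-spaces has empirical frequency within $\delta$ of its probability.
\end{fact}

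\begin{fact}[Bounded differences \cite{McD}]\label{fact:mcd}
Suppose a function of $N$ independent variables changes by at most $b$ when one variable is changed. Then it exceeds its mean by $a>0$ with probability at most $e^{-2a^2/(Nb^2)}$.
\end{fact}

\begin{fact}[\cite{ChoSaul,David}]\label{fact:int}
If $X_1,X_2,X_3$ are jointly Gaussian with mean $0$, variance $1$ and correlations $a_{ij}$, then
\[
2\,\E[\sigma(X_1)\sigma(X_2)]=\kappa(a_{12}),\qquad
\Pr[X_1,X_2,X_3\ge0]=\frac18+\frac1{4\pi}\sum_{i<j}\arcsin a_{ij}.
\]
\end{fact}

\section{Basic properties of RNNs at initialization}\label{app:init}
In this section $\theta=0$. Call $u_1,\dots,u_k\in\R^{m+d}$ \emph{adaptive queries} if $u_1$ is deterministic and each $u_j$ is a measurable function of $Mu_1,\dots,Mu_{j-1}$. The vectors $z^{(1)},\dots,z^{(L)}$ of a forward pass on a fixed input are an example.

\begin{lemma}[Adaptive queries]\label{lem:query}
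Let $V$ be the span of $k\le2L$ adaptive queries, and let $m^{-1/3}\le\delta\le1$. With probability at least $1-e^{-m\delta^2/40}$, all of the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item For every set defined by at most three inequalities $\ip{\cdot}{u}\ge a$ or $\ip{\cdot}{u}>a$ with $u\in V$ and $a\in\R$, the fraction of rows of $\sqrt{m/2}\,M$ in the set is within $\delta$ of its standard Gaussian measure.
\item For all unit $u,v\in V$, $\ |\ip{\sigma(Mu)}{\sigma(Mv)}-\kappa(\ip uv)|=O(\delta\log m)$.
\item For all unit $u,v\in V$ and all patterns $E$ with $\|E-D(Mu)\|_0\le\delta m$, $\ \|EMv\|^2\le1+O(\delta\log m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Gram--Schmidt to the queries to get orthonormal $\hat u_1,\dots,\hat u_k$. If a query adds no new direction, choose the next orthonormal vector by a fixed rule. We claim that, given $M\hat u_1,\dots,M\hat u_{j-1}$, the restriction of $M$ to $\{\hat u_1,\dots,\hat u_{j-1}\}^\perp$ still has independent $\mathcal N(0,2/m)$ entries in any orthonormal basis. This is clear for $j=1$. Under the conditioning $\hat u_j$ is a fixed unit vector of this subspace. So $M\hat u_j\sim\mathcal N(0,\frac2mI)$ is independent of the restriction to the next subspace, and the claim follows by induction.

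Thus $\Gamma=\sqrt{m/2}\,[M\hat u_1,\dots,M\hat u_k]$ is an $m\times k$ standard Gaussian matrix. Fact~\ref{fact:vc} for its rows gives (a), and Fact~\ref{fact:gauss}(a) gives $\|\Gamma\|\le(1+2\delta)\sqrt m$. The failure probability is as stated because $m\delta^2\ge m^{1/3}$ is much larger than $L\log m$.

The rest is deterministic. Fix unit $u,v\in V$, and put $X=\ip\gamma u$, $Y=\ip\gamma v$ and $\tau=\sqrt{\log m}$. Write $\hE$ for the average over the rows $\gamma$ of $\sqrt{m/2}\,M$, and $\E$ for the expectation over a standard Gaussian $\gamma$. Let $\sigma_\tau=\min\{\sigma,\tau\}$. Since
\[
\min\{Y^2,\tau^2\}=\int_0^{\tau^2}\mathbb I[Y^2>a]\,da,\qquad
\sigma_\tau(X)\sigma_\tau(Y)=\int_0^\tau\!\!\int_0^\tau\mathbb I[X>a,\,Y>b]\,da\,db,
\]
part (a) shows that $\hE$ and $\E$ differ by $O(\delta\tau^2)$ on these two functions, and also on $\mathbb I[X\ge0]\min\{Y^2,\tau^2\}$. The Gaussian tail satisfies $\E\,\sigma(Y^2-\tau^2)\le4e^{-\tau^2/2}\le4\delta$. Consequently the empirical tail satisfies
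\[
\hE\,\sigma(Y^2-\tau^2)=\hE\,Y^2-\hE\min\{Y^2,\tau^2\}\le(1+2\delta)^2-1+O(\delta\tau^2)=O(\delta\tau^2),
\]
and the same holds for $X$.

Part (b) now follows from $\ip{\sigma(Mu)}{\sigma(Mv)}=2\hE\,\sigma(X)\sigma(Y)$, Fact~\ref{fact:int}, and the pointwise bound
\[
0\le\sigma(X)\sigma(Y)-\sigma_\tau(X)\sigma_\tau(Y)\le\sigma(X^2-\tau^2)+\sigma(Y^2-\tau^2).
\]
For (c), each changed entry of the pattern adds at most $2\tau^2/m$ to the truncated sum, so
\[
\|EMv\|^2\le2\hE\big[\mathbb I[X\ge0]\min\{Y^2,\tau^2\}\big]+2\delta\tau^2+2\hE\,\sigma(Y^2-\tau^2)
\le2\E\big[\mathbb I[X\ge0]\,Y^2\big]+O(\delta\tau^2).
\]
The last expectation is $1/2$ by the symmetry $\gamma\mapsto-\gamma$.
\end{proof}

\begin{lemma}[Forward pass]\label{lem:fwd}
Fix normalized $x,x'$, where we also allow $\eps_x=0$. W.h.p., for all $\ell\in[L]$:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $\|z^{(\ell)}\|^2$ and $\|h^{(\ell)}\|^2$ differ from $q_\ell$ by $\lesssim m^{-1/3}$;
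\item $|\ip{z^{(\ell)}}{z'^{(\ell)}}-\Sigma_\ell|\lesssim m^{-1/3}$;
\item $\|D(g)-D^{(\ell)}\|_0=O(m\|g-g^{(\ell)}\|^{2/3}+m^{2/3})$ for every $g\in\R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:query} to the two forward passes with $\delta=m^{-1/3}$. Its part (b) with $u=v$ gives $\|h^{(\ell)}\|^2=(1\pm O(\delta\log m))\|z^{(\ell)}\|^2$. Since $\|z^{(\ell+1)}\|^2=\|h^{(\ell)}\|^2+\|x^{(\ell+1)}\|^2$, this proves (a) for both inputs.

For (b), let $a=\ip{z^{(\ell)}}{z'^{(\ell)}}$ and $b=\|z^{(\ell)}\|\|z'^{(\ell)}\|$. By homogeneity, $\ip{h^{(\ell)}}{h'^{(\ell)}}=b\,\kappa(a/b)\pm O(\delta\log m)$. Because $|\kappa|\le1$, $|\kappa'|\le1$ and $|a|\le b$,
\[
|b\,\kappa(a/b)-q_\ell\,\kappa(\Sigma_\ell/q_\ell)|\le|a-\Sigma_\ell|+2|b-q_\ell|.
\]
So the error, which is zero at $\ell=1$, grows additively by $\lesssim m^{-1/3}$ per step.

For (c), let $a=\|g-g^{(\ell)}\|^{2/3}$. If the patterns differ at $r$, then $|g_r^{(\ell)}|\le a/\sqrt m$ or $|g_r-g_r^{(\ell)}|>a/\sqrt m$. The first holds for $O(a+\delta)m$ indices, by Lemma~\ref{lem:query}(a) and $\|z^{(\ell)}\|\ge1/2$. The second holds for at most $am$ indices, since $\|g-g^{(\ell)}\|^2=a^3$.
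\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Work on the event of the previous proof. The pattern $S(x)S(x')$ selects the rows $\gamma$ of $M$ with $\ip\gamma{-z^{(1)}}>0$, $\ip\gamma{z^{(L)}}\ge0$ and $\ip\gamma{z'^{(L)}}\ge0$. Here $z^{(1)}=[0,e_d]$ has inner product $1$ with both $z^{(L)}$ and $z'^{(L)}$. By Lemma~\ref{lem:fwd}, the cosines between the three normal vectors are therefore $-q_L^{-1/2}$, $-q_L^{-1/2}$ and $\Sigma_L/q_L$, up to errors $\lesssim m^{-1/3}$. Since $\arcsin$ is $\frac12$-H\"older, Lemma~\ref{lem:query}(a) and Fact~\ref{fact:int} show that the fraction $\mu$ of selected rows satisfies $|\mu-K(x,x')|\lesssim m^{-1/6}$. Finally, $B$ is independent of $M$. By Fact~\ref{fact:gauss}(c), w.h.p.\ every entry of $\frac{\dout}{2m}BS(x)S(x')B^\top-\mu I$ has absolute value at most $\rho/\sqrt m$.
\end{proof}

Let $x_{(0)}=(e_d,0,\dots,0,e_d)$ be the sequence obtained with $\eps_x=0$. A subscript $(0)$ marks its forward pass at initialization. Put $n=\lfloor m/\rho^3\rfloor$.

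\begin{lemma}[Products]\label{lem:prod}
There is $\beta=\Theta(\rho^{3/2})$ such that w.h.p.\ $\|E_jW\cdots E_iW\|\le\beta$ for all $1\le i\le j\le L$ and all patterns $E_\ell$ with $\|E_\ell-D^{(\ell)}_{(0)}\|_0\le n$.
\end{lemma}

\begin{proof}
Split $[m]$ into $O(\rho^3)$ blocks of size at most $n$, and take a net for the vectors supported on each block. Fix $i$, $j$, a net vector $v$, and for each $\ell$ the set of positions in which $E_\ell$ differs from $D^{(\ell)}_{(0)}$. The number of choices is at most
\[
L^2\cdot m5^n\cdot(m+1)^{nL}\le m^{2nL}\le e^{m/(50\rho^2)}.
\]
For a fixed choice, the forward pass on $x_{(0)}$ determines every $E_\ell$. We can then query $[v,0]$, $[E_iWv,0]$, $[E_{i+1}WE_iWv,0]$ and so on, making at most $2L$ adaptive queries in all. Lemma~\ref{lem:query} with $\delta=1/\rho$ fails with probability at most $e^{-m/(40\rho^2)}$, so w.h.p.\ it holds for all choices together.

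By Lemma~\ref{lem:fwd}(a), w.h.p.\ no $z^{(\ell)}_{(0)}$ vanishes. Apply Lemma~\ref{lem:query}(c) with $u$ in the direction of $z^{(\ell)}_{(0)}$. Since $\delta\log m\le1/L$, the factor $E_\ell W$ multiplies the squared norm of the current vector by at most $1+O(1/L)$. Hence $\|E_jW\cdots E_iWv\|=O(1)$. By Fact~\ref{fact:gauss}(b) the product has norm $O(1)$ on each block, and Cauchy--Schwarz over the blocks gives $O(\rho^{3/2})$.
\end{proof}

\section{Linearization: proof of Lemma~\ref{lem:lin}}\label{app:lin}
Let $(x,\theta)$ move along a line segment. Each coordinate of $g^{(\ell)}$ is then continuous and piecewise polynomial. So $\dot h^{(\ell)}=D^{(\ell)}\dot g^{(\ell)}$ at all but finitely many points; for a coordinate that vanishes on an interval, both sides are zero there. It follows that
\begin{equation}\label{eq:chain}
\dot g^{(\ell)}=(W+W')\dot h^{(\ell-1)}+u^{(\ell)},\quad
\dot h^{(\ell)}=\sum_{i\le\ell}\Pi_{i\to\ell}D^{(i)}u^{(i)},\quad
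\text{where }u^{(i)}=\dot\theta z^{(i)}+(A+A')\dot x^{(i)}.
\end{equation}

\begin{proof}[Proof of (a)]
W.h.p.\ $\|W\|\le3$, $\|B\|\le2\sqrt m$, Lemma~\ref{lem:prod} holds, and Lemma~\ref{lem:fwd} holds for $x_{(0)}$. The pairs $(x,\theta)$ with $x$ tame and $\theta\in\cB$ form a convex set. This set contains $(x_{(0)},0)$, and $\|\theta\|_F\le\omega$ on it. We show by induction on $\ell$ that, on the whole set,
\begin{equation}\label{eq:ind}
\|D^{(\ell)}-D^{(\ell)}_{(0)}\|_0\le n\qquad\text{and}\qquad\|h^{(\ell)}\|\le2.
\end{equation}
Assume this for all steps before $\ell$, so that $\|z^{(i)}\|\le3$ for $i\le\ell$. For $i\le j<\ell$, expand $\Pi_{i\to j}$ in $W$ and $W'$. By Lemma~\ref{lem:prod}, a term with $k$ factors $W'$ has norm at most $\beta^{k+1}\omega^k$. Hence $\|\Pi_{i\to j}\|\le\beta(1+\beta\omega)^L\le2\beta$, and \eqref{eq:chain} gives
\begin{equation}\label{eq:speed}
\|\dot g^{(\ell)}\|\le9L\beta\max_{i\le\ell}\|u^{(i)}\|.
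\end{equation}
On the segment from $(x_{(0)},0)$ to $(x,\theta)$, parametrized by $[0,1]$, tameness gives $\|u^{(i)}\|\le3\omega+5\omega+\omega^2$. So
\[
\|g^{(\ell)}-g^{(\ell)}_{(0)}\|=O(L\beta\omega)=O(\rho^{-9/2}/\log m).
\]
By Lemma~\ref{lem:fwd}(c), the two patterns differ in $O(m\rho^{-3}(\log m)^{-2/3}+m^{2/3})\le n$ places. By Lemma~\ref{lem:fwd}(a) and $q_\ell\le3$, we also get $\|h^{(\ell)}\|\le2$. This proves \eqref{eq:ind}.

Now $\|\Pi_{i\to j}\|\le2\beta$ for all $i\le j\le L$, and so $\|J(x;\theta)\|\le12L\beta\sqrt m$. An SGD step from a point of $\cB$ on a tame input thus has length at most $12\eta\lambda L\beta\sqrt m=O(\rho^{-3/2}m^{-1/2})\le m^{-1/2}$. By induction, $\|\theta_t\|_F\le t/\sqrt m$ for $t\le T$.
\end{proof}

\begin{proof}[Proof of (b)]
By Fact~\ref{fact:gauss}(a), applied to the Gaussian vectors $Ax^{(\ell)}$,
\begin{equation}\label{eq:tame}
\Pr[x\text{ is not tame}]\le Le^{-3m}.
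\end{equation}
Assume that $x$ is tame, that Lemma~\ref{lem:fwd} holds for $x$, and that the event in the proof of (a) holds. Plain symbols refer to $(x,0)$, and tildes to $(x,\theta)$. By \eqref{eq:speed} on the segment between these points, and then by Lemma~\ref{lem:fwd}(c),
\[
\|\tilde g^{(\ell)}-g^{(\ell)}\|\lesssim m^{-1/2},\qquad\|\tilde z^{(\ell)}-z^{(\ell)}\|\lesssim m^{-1/2},\qquad\|\tilde D^{(\ell)}-D^{(\ell)}\|_0\lesssim m^{2/3}.
\]
If $v$ is independent of $B$, then $\|Bv\|\le\rho\|v\|/2$ w.h.p.\ by Fact~\ref{fact:gauss}(a). Apply this to $h^{(L)}$ and to the $mL$ columns of the matrices $\Pi_{j\to L}$, none of which depends on $\theta$. We get $\|f(x;0)\|\le\rho$, and every column of $B\Pi_{j\to L}$ has norm at most $\rho\beta$. Therefore, for all $\theta\in\cB$,
\begin{equation}\label{eq:sparse}
\|B\Pi_{j\to L}(\tilde D^{(j)}-D^{(j)})\|\le\rho\beta\,\|\tilde D^{(j)}-D^{(j)}\|_0^{1/2}\lesssim m^{1/3}.
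\end{equation}

Let $\|\theta'\|_F=1$. The $i$-th summand of $J(x;0)\theta'$ is $BD^{(L)}W\cdots WD^{(i)}\theta'z^{(i)}$. Replace its factors by their perturbed versions one at a time, from right to left. At each replacement the product to the right has norm $\lesssim1$, and the product to the left is unperturbed and has norm $\lesssim\sqrt m$. Replacing $z^{(i)}$ or a factor $W$ changes that factor by $\lesssim m^{-1/2}$, and so changes the summand by $\lesssim1$. Replacing $D^{(j)}$ changes the summand by $\lesssim m^{1/3}$, by \eqref{eq:sparse}. There are $O(L^2)$ replacements in all, so $\|J(x;\theta)-J(x;0)\|\lesssim m^{1/3}$.

Finally, \eqref{eq:chain} gives $f(x;\theta)-f(x;0)=\int_0^1J(x;a\theta)\theta\,da$. This differs from $J(x;\theta)\theta$ by $\lesssim m^{1/3}\|\theta\|_F\lesssim m^{-1/6}$. With (a), it also gives $\lambda\|f(x;\theta)\|\le\lambda\rho+O(\sqrt\rho\,T)\le T^2-1$.
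\end{proof}

\section{Expressive power: proof of Lemma~\ref{lem:class}}\label{app:class}
\begin{proof}
Regard $\Sigma_\ell$ and $K$ as functions of the variables $\alpha_i=\ip{\ox^{(i)}}{\ox'^{(i)}}\in[-1,1]$, $1<i<L$. Put $\alpha=\sum_i\alpha_i=\ip{\ox}{\ox'}$. For power series in these variables, write $P\succeq Q$ if $P-Q$ has nonnegative coefficients.

The Taylor series of $\arcsin$ and $\kappa$ have nonnegative coefficients and converge at $1$. Since $q_L\ge2$, the constant $\frac18-\frac1{2\pi}\arcsin q_L^{-1/2}$ in \eqref{eq:kernel} is nonnegative. So $\Sigma_\ell\succeq0$ and $K\succeq0$. These series converge absolutely on the whole cube, because $\Sigma_\ell=q_\ell$ at $(1,\dots,1)$.

We next bound the constant and linear terms of $\Sigma_L$. At the origin, $\kappa(a)\ge a$ gives $\Sigma_\ell(0)\ge1$ for all $\ell$. Hence $\Sigma_\ell(0)/q_\ell\ge1-L\eps_x^2$ for $\ell<L$. Also $\kappa'(1-a)=1-\frac1\pi\arccos(1-a)\ge1-\sqrt a$. By the chain rule, the coefficient of $\alpha_i$ in $\Sigma_L$ is
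\[
\eps_x^2\prod_{\ell=i}^{L-1}\kappa'\big(\Sigma_\ell(0)/q_\ell\big)\ge\eps_x^2\big(1-\sqrt L\,\eps_x\big)^L\ge\frac{\eps_x^2}2.
\]
As $q_L\le3$, we conclude that $\Sigma_L/q_L\succeq\frac13+\frac16\eps_x^2\alpha$.

For odd $j$, the coefficient of $a^j$ in $\arcsin a$ is $\binom{j-1}{(j-1)/2}2^{1-j}/j\ge j^{-2}$. Given $k\ge1$, keep only the term whose degree $j$ is the odd member of $\{k,k+1\}$, and expand it binomially:
\[
K\succeq\frac1{4\pi j^2}\Big(\frac13+\frac{\eps_x^2\alpha}6\Big)^j
\succeq\frac1{12\pi(k+1)^2}\Big(\frac{\eps_x^2\alpha}6\Big)^k
\succeq\Big(\frac{\eps_x}{C^*}\Big)^{2k}\ip{\ox}{\ox'}^k.
\]
Every monomial in the $\alpha_i$ is an inner product of tensor products of tokens, and hence a positive semidefinite kernel. So $\succeq$ implies the corresponding inequality between quadratic forms. Writing $Q_s=\big(\sum_{t,t'}K(x_t,x_{t'})\xi_{t,s}\xi_{t',s}\big)^{1/2}$ for $s\in[\dout]$, we obtain
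\begin{equation}\label{eq:tensor}
\Big\|\sum_t\xi_{t,s}\,\ox_t^{\otimes k}\Big\|_F\le(C^*/\eps_x)^k\,Q_s.
\end{equation}
Let $\phi(a)=\sum_kc_ka^k$ belong to $\Phi$, and let $w$ be a unit vector. Pairing the tensor in \eqref{eq:tensor} with $c_kw^{\otimes k}$ and summing over $k$ gives $|\sum_t\xi_{t,s}\phi(\ip w{\ox_t})|\le CQ_s$. Hence $|\sum_t\xi_{t,s}F_s(\ox_t)|\le pCQ_s$. Summing over $s$ and applying Cauchy--Schwarz finishes the proof.
\end{proof}

\section{Optimization and Generalization: proofs}\label{app:opt}

\subsection{Proof of Theorem~\ref{thm:regret}}
\begin{proof}
W.h.p.\ Lemma~\ref{lem:lin} holds for every $x_t$, and Lemma~\ref{lem:conc} holds for every pair $x_t,x_{t'}$. The rest of the argument is deterministic, so the dependence of the $\xi_t$ on the initialization is harmless. All iterates lie in $\cB$, and so $|\Obj(\ox_t,y_t;\theta_t)|\le1+\lambda\|f(x_t;\theta_t)\|\le T^2$. By convexity,
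\begin{equation}\label{eq:convex}
\sum_t\big(\Obj(\ox_t,y_t;\theta_t)-G(F^*(\ox_t),y_t)\big)\le\sum_t\ip{\xi_t}{\lambda f(x_t;\theta_t)}-\sum_t\ip{\xi_t}{F^*(\ox_t)}.
\end{equation}

\emph{The first sum.} Let $J_t=J(x_t;\theta_t)$. Taking squared norms in \eqref{eq:sgd} and telescoping gives
\[
\sum_t\ip{\xi_t}{\lambda J_t\theta_t}=\frac{\eta\lambda^2}2\sum_t\|J_t^\top\xi_t\|_F^2-\frac{\|\theta_T\|_F^2}{2\eta}.
\]
By Lemma~\ref{lem:lin}, $\eta\lambda^2\|J_t\|^2=O(\eps/\rho)$ and $\lambda\|f(x_t;\theta_t)-J_t\theta_t\|\le\lambda\rho+\eps/100\le\eps/8$. Hence
\begin{equation}\label{eq:first}
\sum_t\ip{\xi_t}{\lambda f(x_t;\theta_t)}\le\frac{\eps T}4-\frac{\|\theta_T\|_F^2}{2\eta}.
\end{equation}

\emph{The second sum.} We have $\theta_T=-\eta\lambda\sum_tJ_t^\top\xi_t$. By \eqref{eq:block} and Lemma~\ref{lem:lin}(b),
\[
\Big\|\sum_tS(x_t)B^\top\xi_t\Big\|\le\Big\|\sum_tJ(x_t;0)^\top\xi_t\Big\|_F\le\frac{\|\theta_T\|_F}{\eta\lambda}+T^{O(1)}m^{1/3}.
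\]
By Lemma~\ref{lem:conc}, the square of the left side, multiplied by $\dout/(2m)$, differs from $\sum_{t,t'}K(x_t,x_{t'})\ip{\xi_t}{\xi_{t'}}$ by $\lesssim m^{-1/6}$. Lemma~\ref{lem:class} and the AM--GM inequality now give
\begin{equation}\label{eq:second}
\Big|\sum_t\ip{\xi_t}{F^*(\ox_t)}\Big|\le\frac{pC\dout}{\eta\lambda\sqrt{2m}}\|\theta_T\|_F+T^{O(1)}m^{-1/12}
\le\frac{\|\theta_T\|_F^2}{2\eta}+\frac{p^2C^2\dout^2}{4\eta\lambda^2m}+\eps.
\end{equation}
The last two terms add up to $O(p^2C^2\rho^6/\eps)=O(\eps T/\rho)\le\eps T/4$. Substituting \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:convex} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\overline{\Obj}$ be $\Obj$ clipped to $[-T^2,T^2]$. Clipping is used only to evaluate the iterates; the algorithm is unchanged. For a sequence of $T$ examples, with iterates $\theta_t$, put
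\[
\Psi=\frac1T\sum_{t<T}\E_{(\ox,y)\sim\cD}\,\overline{\Obj}(\ox,y;\theta_t)\in[-T^2,T^2].
\]

\emph{Independent examples.} Suppose first that the sequence is drawn from $\cD^T$. By Fubini's theorem and Markov's inequality, w.h.p.\ the initialization is such that the conclusion of Theorem~\ref{thm:regret} fails only on a set of sequences of measure $e^{-\Omega(\rho^2)}$. Fix such an initialization. Lemma~\ref{lem:class} for a single input, with $K\le1$, gives $|G(F^*(\ox),y)|\le1+pC\sqrt{\dout}\le T^2$. Since the $t$-th example is independent of $\theta_t$,
\[
\E_{\cD^T}\Psi=\E_{\cD^T}\Big[\frac1T\sum_{t<T}\overline{\Obj}(\ox_t,y_t;\theta_t)\Big]\le\OPT+\frac\eps2+2T^2e^{-\Omega(\rho^2)}.
\]

\emph{Examples drawn from $\cZ$.} SGD repeats an index with probability at most $T^2/N$. Given distinct indices, its examples have law $\cD^T$ over the choice of $\cZ$. Hence $\E_{\cZ}\E_{\mathrm{sgd}}\Psi\le\E_{\cD^T}\Psi+2T^4/N$. A given element of $\cZ$ is used with probability at most $T/N$, so changing it moves $\E_{\mathrm{sgd}}\Psi$ by at most $2T^3/N$. By Fact~\ref{fact:mcd}, $\E_{\mathrm{sgd}}\Psi$ exceeds its mean by $\eps/8$ with probability at most $e^{-\eps^2N/(128T^6)}\le e^{-\rho^2}$. So w.h.p.
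\[
\E_{\mathrm{sgd}}\Psi\le\OPT+\frac{3\eps}4.
\]

\emph{Removing the clipping.} W.h.p.\ every training input is tame. If $d\le m$, this holds because $\|A\|\le5$ by Fact~\ref{fact:gauss}(a). If $\log N\le m$, it follows from \eqref{eq:tame} and a union bound. (This is our only use of $m\ge\min\{d,\log N\}$.) By Lemma~\ref{lem:lin}(a), every run of SGD on $\cZ$ then stays in $\cB$.

Let $H(x)=1+\sup_{\theta\in\cB}\lambda\|f(x;\theta)\|$. For $\theta\in\cB$ we have $\Obj\le\overline{\Obj}+H\,\mathbb I[H>T^2]$. For each fixed $x$, Lemma~\ref{lem:lin}(b) gives $\Pr[H>T^2]\le e^{-\Omega(\rho^2)}$ over the initialization. The crude bound
\[
H(x)\le1+\|B\|\,(1+\|W\|)^L\sum_{\ell}\big(1+\|Ax^{(\ell)}\|\big)
\]
gives $\E H^2\le m^{O(L)}=e^{O(\rho)}$. By Cauchy--Schwarz, $\E\big[H\,\mathbb I[H>T^2]\big]\le e^{-\Omega(\rho^2)}$. Averaging over $x$ and applying Markov's inequality shows that w.h.p.\ $\E_{\cD}\big[H\,\mathbb I[H>T^2]\big]\le\eps/4$. Adding this to the bound on $\E_{\mathrm{sgd}}\Psi$ gives $\OPT+\eps$.
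\end{proof}

\end{document}
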